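# Minimax Sure Screening of Ultra-High Dimensional Nonlinear Dynamic Time Series

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the weakest marginal signal that sure screening can retain in a nonlinear time series regression with $n$ observations and $p_n$ candidate regressors, where $n\le p_n\le\exp\{n^{\delta_0}\}$ and $\delta_0<1$. Each candidate series is geometrically $\alpha$-mixing together with the response, and has a density bounded above and below on a known interval. The response has an exponential moment, and the marginal regression functions have Hölder smoothness $s>3/4$. When the conditional second moments are bounded, the minimax threshold for the variance of a marginal regression function is of order $(\sqrt{\log p_n}/n)^{4s/(4s+1)}+(\log p_n)(\log n)/n$. Without that bound, $\log n$ becomes $(\log n)^3$. In both cases serial dependence leaves the first term unchanged and multiplies the second by $\log n$. A split-sample procedure with a sufficiently large tuning constant attains the threshold. It adapts to $s$ over a given range, admits lags of order up to $n/6$, and estimates all the marginal variances at the optimal uniform rate $\sqrt{\log p_n/n}$.

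*Keywords*: Lag selection, minimax lower bound, quadratic functional, strong mixing, sure independence screening, ultra-high dimensional time series.

# 1 Introduction

Forecasting with a very large set of exogenous regressors and lags usually begins by discarding most of them. Let $Y_t$, $t=1,\ldots,n$, be a stationary response and let $X_{t1},\ldots,X_{tp_n}$ be the candidate regressors, lags included. The usefulness of the $j$-th candidate on its own is measured by

$$\mathsf v(j)=\mathsf{var}\big(m_j(X_{tj})\big),\qquad m_j(x)=\mathsf E(Y_t|X_{tj}=x).\tag{1.1}$$

A screening method should return a short list that contains $\mathcal S=\{j:\mathsf v(j)\neq0\}$. We ask how small $\min_{j\in\mathcal S}\mathsf v(j)$ can be, and how large $p_n$ can be, for this to remain possible.

Sure independence screening was introduced by Fan and Lv (2008) and extended to additive models by Fan, Feng and Song (2011), both for independent data. Chen, Li, Linton and Lu (2018) treat geometrically $\alpha$-mixing time series with twice differentiable $m_j$, using kernel screening with bandwidth $n^{-\theta_1}$, $1/6<\theta_1<1$. Their Theorem 1 (we use the numbering of the February 2016 manuscript) gives uniform estimation error $O(n^{-2(1-\theta_1)/5})$ and sure screening when

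$$\min_{j\in\mathcal S}\mathsf v(j)\gtrsim n^{-2(1-\theta_1)/5},\qquad \log p_n=o\big(n^{(1-\theta_1)/5}\big).\tag{1.2}$$

The signal must therefore exceed $n^{-1/3}$, and $\log p_n$ must stay below $n^{1/6}$. Later work on dependent data covers linear models (Yousuf, 2018) and partial distance correlation (Yousuf and Feng, 2018). The latter requires correlations of order $n^{-\kappa}$, $\kappa<1/2$, and allows $\log p_n=o(n^{(1-2\kappa)/3})$ for sub-Gaussian series.

Optimal thresholds are known in Gaussian white noise models, where a component of smoothness $s$ can be found among $p_n$ when its squared norm is of order

$$\big(\sqrt{\log p_n}/n\big)^{4s/(4s+1)}+(\log p_n)/n;\tag{1.3}$$

see Ingster and Lepski (2003), Butucea and Stepanova (2017) and Kotekal and Gao (2023). Wahl (2014) reaches this order for independent observations from an additive model with Gaussian errors and boundedly many components, under a further restriction on the dimension. To our knowledge, the corresponding threshold for mixing data has not been determined.

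In this paper we determine it. Under the conditions of Section 3, which include $s>3/4$, and for $n\le p_n\le\exp\{n^{\delta_0}\}$ with any $\delta_0<1$, the threshold is of order

$$\big(\sqrt{\log p_n}/n\big)^{4s/(4s+1)}+(\log p_n)(\log n)^{1+\nu}/n.\tag{1.4}$$

Here $\nu\in[0,2]$ describes the local size of the response. We may take $\nu=0$ when $\mathsf E(Y_t^2|X_{tj})$ is bounded, and $\nu=2$ in general. Above a large multiple of (1.4), our procedure recovers $\mathcal S$ exactly. Below a small multiple, no method can guarantee to keep a single active regressor in a list of size $p_n^{1-\gamma}$, for any fixed $\gamma>0$. For independent data the exponent $1+\nu$ becomes $\nu$, so the cost of dependence is identified exactly. For $s=2$ and polynomial $p_n$, (1.4) is of order $n^{-8/9}(\log n)^{4/9}$.

The upper bound needs a tail inequality for a degenerate bilinear statistic, with the leading terms that Giné, Latała and Zinn (2000) obtain under independence. Related inequalities for dependent data are given by Shen, Han and Witten (2019) for smooth kernels and by Duchemin, De Castro and Lacour (2023) for uniformly ergodic Markov chains. We use $\alpha$-mixing alone, with no joint densities, and our bounds are uniform in the lag. They rest on the Hilbert space covariance inequality of Dehling and Philipp (1982) and on a variant of the Cantor set construction of Merlevède, Peligrad and Rio (2009). The lower bound uses a process that occasionally stays fixed for about $\log n$ periods.

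Section 2 describes the procedure and Section 3 states the upper and lower bounds. Section 4 gives consequences for independent data and for lag selection, and Section 5 concludes. Appendix A contains technical lemmas and Appendix B the proofs of the main results.

# 2 Split-sample screening

We write each candidate as

$$X_{tj}=Z_{t-d(j),j},\qquad j=1,\ldots,p_n,$$

where $\{Z_{tj}\}$ is an underlying series and $d(j)\ge0$ is a lag. For an auto-regressor, $Z_{tj}$ is $Y_t$. Each support is taken to be a known interval and is rescaled to $[0,1]$. We observe $(Y_t,X_{t1},\ldots,X_{tp_n})$ for $t=1,\ldots,n$.

Fix $s_0>3/4$ and an integer $r\ge s_0$, which bound the range of smoothness, and a confidence parameter $u\ge\log n$. The usual choice is $u=2\log p_n$. Define

$$\eta_n(u)=\frac{u(\log n)^{1+\nu}}{n},\qquad \psi_n(u)=\Big(\frac{\sqrt u}{n}\Big)^{4s/(4s+1)}+\eta_n(u).\tag{2.1}$$

**Step one: estimation at a fixed resolution.** Divide $[0,1]$ into $K$ equal cells. Let $\boldsymbol\phi=\boldsymbol\phi_K$ be the $rK$-vector of Legendre polynomials of degree less than $r$ on these cells, orthonormal in $\mathcal L_2[0,1]$. Let $\tilde Y_t$ be $Y_t$ clipped to $[-\log^2n,\log^2n]$, with sample mean $\bar Y$. Put $N=\lfloor n/3\rfloor$, $\mathcal I_1=\{1,\ldots,N\}$ and $\mathcal I_2=\{n-N+1,\ldots,n\}$, and compute

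$$\hat{\mathbf b}_i=\frac1N\sum_{t\in\mathcal I_i}(\tilde Y_t-\bar Y)\boldsymbol\phi(X_{tj}),\qquad \hat{\mathbf G}=\frac1n\sum_{t=1}^n\boldsymbol\phi(X_{tj})\boldsymbol\phi(X_{tj})^\intercal,\qquad \hat{\mathsf v}_K(j)=\hat{\mathbf b}_1^\intercal\hat{\mathbf G}^{-1}\hat{\mathbf b}_2.\tag{2.2}$$

A generalised inverse is used if $\hat{\mathbf G}$ is singular. Multiplying estimates from separate subsamples is a familiar way of removing the bias of a squared estimate (see Newey and Robins, 2018). Here the gap between $\mathcal I_1$ and $\mathcal I_2$ also removes the bias caused by serial dependence.

**Step two: choice of resolution and screening.** Let $\mathcal K$ be the set of $K\in\{1,2,4,\ldots\}$ with

$$K\le\min\big\{n^{2/(4s_0+1)},\,(n/u)^{1/(2s_0)}\big\}.$$

Following the penalisation idea of Laurent and Massart (2000), for a constant $c_*>0$ we set

$$\hat{\mathsf v}(j)=\max_{K\in\mathcal K}\Big\{\hat{\mathsf v}_K(j)-c_*\frac{\sqrt{Ku}}n\Big\},\qquad \hat{\mathcal S}=\big\{j:\hat{\mathsf v}(j)\ge c_*\eta_n(u)\big\}.\tag{2.3}$$

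Neither definition involves $s$.

# 3 The main theoretical results

Section 3.1 gives the properties of (2.3), and Section 3.2 shows that their rates cannot be improved.

## 3.1 *Estimation and sure screening*

The following conditions are imposed for every $j$, with constants $B\ge1$, $0<\theta_0<1$, $s>0$ and $0\le\nu\le2$ that do not depend on $j$ or $n$.

**A1**. *The bivariate process $\{(Y_t,Z_{tj})\}$ is strictly stationary with strong mixing coefficients $\alpha(k)\le B\theta_0^k$, and $d(j)\le n/6$.*

**A2**. *The variable $X_{tj}$ takes values in $[0,1]$ and has a density lying between $1/B$ and $B$.*

**A3**. *The function $m_j$ and its derivatives up to order $\lceil s\rceil-1$ are bounded by $B$. The derivative of that order is Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $B$.*

**A4**. *We have $\mathsf E\exp\{|Y_t|/B\}\le2$ and, for each interval $J\subset[0,1]$ of length $|J|>0$,*

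$$\mathsf E\big[Y_t^2I(X_{tj}\in J)\big]\le B|J|\log^\nu(e/|J|).\tag{3.1}$$

**Remark 1**. After enlarging $B$, (3.1) holds with $\nu=0$ if $\mathsf E(Y_t^2|X_{tj})$ is bounded. With $\nu=2$ it follows from the exponential moment, by Hölder's inequality with exponent $\log(e/|J|)$. Hence the conditions of Theorem 1 in Chen, Li, Linton and Lu (2018), read with uniform constants and known interval supports, imply A1–A4 with $s=\nu=2$. We need no smoothness of any density and no restriction on the dependence between different candidates. The form of A1 also matters for lags. If the vector of all candidates contains $d_n$ lags of a continuous response, its mixing coefficient at distance $d_n$ equals $1/4$. A uniform geometric bound for that vector therefore forces $d_n$ to be bounded, whereas A1 allows $d_n$ to be proportional to $n$.

**Theorem 1**. *Suppose that A1–A4 hold with $3/4<s_0\le s\le r$, and that $\log n\le u\le2n^{\delta_0}$ for some $\delta_0<1$. There is a constant $c_0$, depending only on $(B,\theta_0,r,s_0,\delta_0)$, with the following property. For each $c_*\ge c_0$ there are $C_0$ and $n_0$, depending only on these constants and $c_*$, such that (i)–(iii) hold for $n\ge n_0$.*

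*(i) For every $j$,*

$$\mathsf P\Big(|\hat{\mathsf v}(j)-\mathsf v(j)|>C_0\min\Big\{\sqrt{u/n},\ \sqrt{\mathsf v(j)\eta_n(u)}+\psi_n(u)\Big\}\Big)\le e^{-u}.\tag{3.2}$$

*(ii) With probability at least $1-p_ne^{-u}$,*

$$\{j:\mathsf v(j)\ge C_0\psi_n(u)\}\subset\hat{\mathcal S}\subset\{j:\mathsf v(j)\ge\eta_n(u)\}.\tag{3.3}$$

*(iii) If $\min_{j\in\mathcal S}\mathsf v(j)\ge C_0\psi_n(u)$, then*

$$\mathsf P(\mathcal S\subset\hat{\mathcal S})\ge1-|\mathcal S|e^{-u},\qquad \mathsf P(\hat{\mathcal S}=\mathcal S)\ge1-p_ne^{-u}.\tag{3.4}$$

**Remark 2**. For $n\le p_n\le\exp\{n^{\delta_0}\}$ and $u=2\log p_n$, all the conclusions hold simultaneously with probability at least $1-1/p_n$. To compare with (1.2), take $s=2$ and $\theta_1=1/5$. The kernel result has estimation error and signal threshold $n^{-8/25}$, with tail exponent of order $n^{4/25}$. At $u=n^{4/25}$, Theorem 1 has estimation error $n^{-21/50}$ and signal threshold $n^{-184/225}$. The range $\delta_0<4/25$ is extended to $\delta_0<1$. Part (ii) needs no minimum signal condition, which is useful when many lags have small but non-zero $\mathsf v(j)$.

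## 3.2 *Minimax lower bounds*

Let $\mathcal P_n$ be the class of laws that satisfy A1–A4 with $d(j)=0$ for all $j$.

**Theorem 2**. *Fix $B\ge1$, $0<\theta_0<1$, $s>0$, $0\le\nu\le2$, $\delta_0<1$ and $0<\gamma<1$. Suppose that $n\le p_n\le\exp\{n^{\delta_0}\}$. There is $c>0$ such that the following hold for all large $n$.*

*(i) For every data-dependent set $\tilde{\mathcal S}$ there is $\mathsf P\in\mathcal P_n$ with $\mathcal S=\{j\}$ for some $j$, $\mathsf v(j)\ge c\,\psi_n(\log p_n)$, and*

$$\mathsf P\big(\mathcal S\subset\tilde{\mathcal S},\ |\tilde{\mathcal S}|\le p_n^{1-\gamma}\big)\le p_n^{-\gamma/4}.\tag{3.5}$$

*(ii) For any estimators $\tilde{\mathsf v}(1),\ldots,\tilde{\mathsf v}(p_n)$ there is $\mathsf P\in\mathcal P_n$ with*

$$\mathsf P\Big(\max_j|\tilde{\mathsf v}(j)-\mathsf v(j)|\le c\sqrt{\log p_n/n}\Big)\le p_n^{-1/4}.\tag{3.6}$$

*In both parts $\mathsf P$ can be chosen so that every $X_{tj}$ is uniform and the whole process $\{(Y_t,X_{t1},\ldots,X_{tp_n})\}$ satisfies the mixing bound in A1.*

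**Remark 3**. For $s>3/4$, Theorems 1 and 2 show that (1.4) is the minimax threshold for both sure screening and exact recovery, with no gap in the logarithmic factors. By the last sentence of Theorem 2, assuming joint mixing or smooth marginal densities would not lower it.

# 4 Some extensions

This section isolates the effect of serial dependence and then bounds the lags that survive the screening.

## 4.1 *Comparison with independent observations*

**Corollary 1**. *If the laws are restricted to independent and identically distributed observations with $d(j)=0$, Theorems 1 and 2 hold with $(\log n)^{1+\nu}$ replaced by $(\log n)^\nu$ in (2.1).*

For $\nu=0$ this recovers the familiar order (1.3). Comparing the two thresholds shows that geometric mixing costs only a constant factor when

$$\log p_n\le\big\{n/(\log n)^{(1+\nu)(4s+1)}\big\}^{1/(2s+1)}.$$

It costs a factor of exact order $\log n$ when $n^{1/(2s+1)}\le\log p_n\le n^{\delta_0}$.

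## 4.2 *The lags that are retained*

**Corollary 2**. *Under the conditions of Theorem 1, on the event (3.3) every $j\in\hat{\mathcal S}$ satisfies $d(j)\le C\log n$, where $C$ depends only on $B$ and $\theta_0$.*

One may therefore start with $\lfloor n/6\rfloor$ lags of the response, and at most $C\log n$ of them pass to the model averaging stage.

# 5 Conclusion

We have found the minimax signal threshold for marginal screening under geometric strong mixing, together with an adaptive procedure that attains it for lags proportional to the sample size. The upper bound requires $s>3/4$ and known supports, although the lower bound holds for all $s>0$. The tuning constant $c_*$ must exceed a bound that depends on the constants in the conditions, and we have not studied its choice from data. The results concern the screening step only, and leave the theory of the subsequent penalised model averaging as it stands.

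# Appendix A: Technical lemmas

We fix $j$ and omit it from the notation. Write $d=d(j)$, $l=\log n$, $\Lambda=l^{1+\nu}$ and $\eta=\eta_n(u)$. Constants $C$ depend only on $(B,\theta_0,r,s_0,\delta_0)$, and $n$ is sufficiently large in terms of these. The symbol $\|\cdot\|$ denotes a Hilbert space or operator norm, $\|\cdot\|_F$ the Frobenius norm, and $\|\xi\|_q=(\mathsf E\|\xi\|^q)^{1/q}$. For a function $g$ on $[0,1]$, $\mathsf Eg$ means $\mathsf Eg(X_0)$. Let $\mathcal F_a^b=\sigma\{(Y_t,Z_t):a\le t\le b\}$.

Dehling and Philipp (1982, Lemma 2.2) prove the following for random elements of a separable Hilbert space. If $\xi$ and $\xi'$ are measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, then $|\mathsf E\langle\xi,\xi'\rangle-\langle\mathsf E\xi,\mathsf E\xi'\rangle|$ is at most an absolute constant times $\alpha^{1/2}\|\xi\|_4\|\xi'\|_4$. Thus, if $\xi$ is $\mathcal F_{-\infty}^t$-measurable and $\xi'$ is $\mathcal F_{t+k}^\infty$-measurable with $k\ge0$,

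$$|\mathsf E\langle\xi,\xi'\rangle-\langle\mathsf E\xi,\mathsf E\xi'\rangle|\le C\theta_0^{k/2}\|\xi\|_4\|\xi'\|_4.\tag{A.1}$$

Put $\varepsilon_t=\tilde Y_t-\mathsf E\tilde Y_t$. By A4,

$$|\varepsilon_t|\le2l^2,\qquad\|\varepsilon_t\|_6\le C,\qquad\|\varepsilon_t-(Y_t-\mathsf EY_t)\|_2\le n^{-2}.\tag{A.2}$$

For $K\in\mathcal K$, let $\mathbf G=\mathsf E\boldsymbol\phi\boldsymbol\phi^\intercal$. It is block diagonal with blocks of size $r$, its eigenvalues lie in $[1/B,B]$, and $\sup_x\|\boldsymbol\phi(x)\|\le r\sqrt K$. Since $s_0>3/4$ and $\delta_0<1$,

$$\max_{K\in\mathcal K}\ l^{c}K(K+u)/n\to0\quad\text{for every fixed }c.\tag{A.3}$$

For a bounded function $g$, define

$$\sigma^2(g)=\mathsf Eg^2+\sum_{k\in\mathbb Z}\big|\mathsf{cov}\big(\varepsilon_0g(X_0),\varepsilon_kg(X_k)\big)\big|.$$

**Lemma 1**. *(i) We have $\sigma^2(g)\le C\|g\|_\infty^2$.*

*(ii) For each $K\in\mathcal K$ there is a symmetric matrix $\mathbf A\succeq\mathbf I$ such that $\sigma^2(\mathbf a^\intercal\boldsymbol\phi)\le\mathbf a^\intercal\mathbf A\mathbf a$ for all $\mathbf a$, and*

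$$\|\mathbf A\|_F\le C\sqrt K,\qquad\|\mathbf A\|\le C\Lambda.$$

**Proof**. Let $\mathbf g$ be vector-valued with $\sup_x\|\mathbf g(x)\|\le M$, and put $\boldsymbol\xi_t=\varepsilon_t\mathbf g(X_t)$. Let $\boldsymbol\Gamma_k=\boldsymbol\Gamma_{-k}$ be the symmetric part of $\mathsf{cov}(\boldsymbol\xi_0,\boldsymbol\xi_k)$, and let $|\boldsymbol\Gamma_k|$ be its matrix absolute value. We first show that

$$\operatorname{tr}|\boldsymbol\Gamma_k|\le CM^2\theta_0^{k/4},\qquad k\ge0.\tag{A.4}$$

Choose a symmetric orthogonal $\mathbf O$ with $\mathbf O\boldsymbol\Gamma_k=|\boldsymbol\Gamma_k|$. Then

$$\operatorname{tr}|\boldsymbol\Gamma_k|=\mathsf E\langle\mathbf O\boldsymbol\xi_0,\boldsymbol\xi_k\rangle-\langle\mathbf O\mathsf E\boldsymbol\xi_0,\mathsf E\boldsymbol\xi_0\rangle.$$

If $k\ge2d$, apply (A.1) with gap $k-d\ge k/2$. If $k<2d$, write

$$\langle\mathbf O\boldsymbol\xi_0,\boldsymbol\xi_k\rangle=\varepsilon_k\cdot\varepsilon_0\langle\mathbf O\mathbf g(Z_{-d}),\mathbf g(Z_{k-d})\rangle.$$

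The factor $\varepsilon_k$ is centred and is separated from the rest by $\min(k,d)\ge k/2$, so (A.1) bounds the expectation by $CM^2\theta_0^{k/4}$. Also by (A.1), $\|\mathsf E\boldsymbol\xi_0\|^2\le CM^2\theta_0^d\le CM^2\theta_0^{k/2}$. This proves (A.4), whose scalar case gives (i).

For (ii), take $\mathbf g=\boldsymbol\phi$ and $\mathbf A=B\mathbf I+\sum_{k\in\mathbb Z}|\boldsymbol\Gamma_k|$. Clearly $\sigma^2(\mathbf a^\intercal\boldsymbol\phi)\le\mathbf a^\intercal\mathbf A\mathbf a$. With $\mathbf Q=\mathsf E\boldsymbol\xi_0\boldsymbol\xi_0^\intercal$, the Cauchy–Schwarz inequality gives $|\mathbf a^\intercal\boldsymbol\Gamma_k\mathbf a|\le\mathbf a^\intercal\mathbf Q\mathbf a$.

The matrix $\mathbf Q$ is block diagonal, and the block for a cell $J$ has trace at most $r^2K\mathsf E[\varepsilon_0^2I(X_0\in J)]$. By (3.1) this is at most $Cl^\nu$. By Hölder's inequality and A2, its cube is at most $CK\mathsf E[\varepsilon_0^6I(X_0\in J)]$. Hence $\|\mathbf Q\|\le Cl^\nu$ and $\operatorname{tr}\mathbf Q^3\le CK$.

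If $\{\mathbf a_i\}$ is an orthonormal eigenbasis of $\boldsymbol\Gamma_k$, Jensen's inequality gives

$$\operatorname{tr}|\boldsymbol\Gamma_k|^3\le\sum_i(\mathbf a_i^\intercal\mathbf Q\mathbf a_i)^3\le\operatorname{tr}\mathbf Q^3\le CK.$$

Combining these bounds with (A.4),

$$\|\boldsymbol\Gamma_k\|_F^2\le\big(\operatorname{tr}|\boldsymbol\Gamma_k|\cdot\operatorname{tr}|\boldsymbol\Gamma_k|^3\big)^{1/2}\le CK\theta_0^{|k|/8},\qquad\|\boldsymbol\Gamma_k\|\le C\min\{l^\nu,K\theta_0^{|k|/4}\}.$$

Summation over $k$ completes the proof. $\square$

The next lemma adapts the construction of Merlevède, Peligrad and Rio (2009) to summands with a long window. It will yield bounds that are uniform in the lag. We make no attempt to optimise its logarithmic factors.

**Lemma 2**. *Let $0\le D\le n$ and $L=\lceil\max(l^3,D/3)\rceil$. Let $\zeta_t$ be centred and $\mathcal F_{t-D}^t$-measurable with $|\zeta_t|\le M$, and let $w_t\ge0$, both being zero for $t\notin\{1,\ldots,n\}$. Write $S(\mathcal J)=\sum_{t\in\mathcal J}\zeta_t$ and $w(\mathcal J)=\sum_{t\in\mathcal J}w_t$. Suppose that $\lambda_0M\le l^{-2}$, $\gamma_0\ge0$, and*

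$$\log\mathsf Ee^{\lambda S(\mathcal J)}\le\lambda^2w(\mathcal J)+\gamma_0$$

*for $|\lambda|\le\lambda_0$ and all integer intervals $\mathcal J$ with $L$ points. Then*

$$\log\mathsf Ee^{\lambda S(\mathbb Z)}\le484\lambda^2w(\mathbb Z)+n(\gamma_0+n^{-5}),\qquad|\lambda|\le\lambda_0/22.$$

**Proof**. Start from $\mathcal C_0=\{1,\ldots,L\}$ and $L_0=L$, and put

$$\mathcal C_{i+1}=\mathcal C_i\cup\big(\mathcal C_i+L_i+D+\lceil L_i/l\rceil\big),\qquad L_{i+1}=2L_i+D+\lceil L_i/l\rceil.$$

Then $\mathcal C_i\subset\{1,\ldots,L_i\}$. Let $k$ be the first index with $L_k\ge n$, so that $2^k\le n$. Since $L_{i+1}+D+1\le(2+1/l)(L_i+D+1)$ and $L+D+1\le5L$,

$$L_k\le5e^{1/(2\log2)}2^kL\le11|\mathcal C_k|.$$

Let $S'$ and $S''$ be the sums over the two halves of a translate of $\mathcal C_{i+1}$. They are measurable with respect to $\sigma$-fields separated by at least $L_i/l\ge l^2$. For $|\lambda|\le\lambda_0$, (A.1) gives

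$$|\mathsf{cov}(e^{\lambda S'},e^{\lambda S''})|\le C\theta_0^{L_i/(2l)}e^{2L_i/l^2}\le n^{-5}.$$

Both Laplace transforms are at least one, so the logarithm of the joint transform exceeds the sum of their logarithms by at most $n^{-5}$. By induction, for every integer $x$,

$$\log\mathsf Ee^{\lambda S(\mathcal C_k+x)}\le\lambda^2w(\mathbb Z)+2^k(\gamma_0+n^{-5}).$$

As $x$ ranges over $\{1-L_k,\ldots,n-1\}$, each $t\in\{1,\ldots,n\}$ belongs to exactly $|\mathcal C_k|$ of the sets $\mathcal C_k+x$. Thus $S(\mathbb Z)$ is the average over $x$ of $\varpi S(\mathcal C_k+x)$, where $\varpi=(n+L_k-1)/|\mathcal C_k|\le22$. Jensen's inequality finishes the proof. $\square$

**Lemma 3**. *For a bounded function $g$, an integer interval $\mathcal I\subset\{1,\ldots,n\}$ and $q\ge2$,*

$$\Big\|\sum_{t\in\mathcal I}\{g(X_t)-\mathsf Eg\}\Big\|_q\le C\big(qn\min\{\|g\|_\infty^2,\ l\,\mathsf Eg^2\}\big)^{1/2}+Cql^7\|g\|_\infty,\tag{A.5}$$

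$$\Big\|\sum_{t\in\mathcal I}\{\varepsilon_tg(X_t)-\mathsf E\varepsilon_0g(X_0)\}\Big\|_q\le C\sqrt{qn}\,\sigma(g)+Cql^7\|g\|_\infty.\tag{A.6}$$

**Proof**. Assume that $\|g\|_\infty\le1$. A bound $\log\mathsf Ee^{\lambda S}\le\lambda^2V+1$ for $|\lambda|\le\lambda_1$ implies $\|S\|_q\le C(\sqrt{qV}+q/\lambda_1)$. To see this, use $|x|^q\le(q/\lambda)^q(e^{\lambda x}+e^{-\lambda x})$ with $\lambda=\min\{\lambda_1,\sqrt{q/V}\}$. It therefore suffices to bound Laplace transforms.

*Short windows.* In Lemma 2, suppose that $D\le3l^3$ and $\mathsf{var}\,S(\mathcal J)\le w(\mathcal J)$ for all intervals $\mathcal J$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the hypothesis holds with $\lambda_0=1/(ML)$ and $\gamma_0=0$. Hence

$$\log\mathsf Ee^{\lambda S(\mathbb Z)}\le484\lambda^2w(\mathbb Z)+n^{-4},\qquad|\lambda|M\le l^{-4}.\tag{A.7}$$

This proves (A.6) when $d\le3l^3$, on taking $w_t=\sigma^2(g)$ and $M=4l^2$. Next, (A.1) gives $|\mathsf{cov}(g(X_0),g(X_k))|\le\min\{\mathsf Eg^2,C\theta_0^{|k|/2}\}$, so

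$$\sum_k|\mathsf{cov}(g(X_0),g(X_k))|\le C\min\{1,\ l\,\mathsf Eg^2+n^{-5}\}.\tag{A.8}$$

After a shift of time, (A.7) applies to $g(X_t)-\mathsf Eg$ with $D=0$. This proves (A.5) for every $d$.

*Long lags.* Let $d>3l^3$. We verify the hypothesis of Lemma 2 with $D=d$, $M=4l^2$ and $\lambda_0=l^{-7}$. Take an interval $\mathcal J\subset\mathcal I$ with at most $L=\lceil d/3\rceil$ points, and put

$$\mathbf x=(\varepsilon_t)_{t\in\mathcal J},\qquad\mathbf y=(g(X_t))_{t\in\mathcal J}.$$

These vectors depend on stretches of time separated by at least $2d/3$. The Hilbert space valued map $\Phi(\mathbf x)=\bigoplus_{k\ge0}\mathbf x^{\otimes k}/\sqrt{k!}$ satisfies $\langle\Phi(\mathbf x),\Phi(\mathbf y)\rangle=e^{\mathbf x^\intercal\mathbf y}$. Apply (A.1) to $\Phi(l^{-3}\mathbf x)$ and $\Phi(l^3\lambda\mathbf y)$. If $\mathbf y'$ is a copy of $\mathbf y$ independent of the data and $|\lambda|\le\lambda_0$, then

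$$\big|\mathsf Ee^{\lambda\mathbf x^\intercal\mathbf y}-\mathsf Ee^{\lambda\mathbf x^\intercal\mathbf y'}\big|\le C\theta_0^{d/3}e^{3d/l^2}\le n^{-4}.$$

Moreover $\mathsf Ee^{\lambda\mathbf x^\intercal\mathbf y'}\ge1$, because $\mathbf x$ is centred.

Given $\mathbf y'$, apply (A.7) to $\zeta_t=\varepsilon_ty_t'$ with $D=0$. The autocovariances of $\varepsilon_t$ are absolutely summable, so we may take $w_t=Cy_t'^2$. Therefore

$$\mathsf E\big(e^{\lambda\mathbf x^\intercal\mathbf y'}\,\big|\,\mathbf y'\big)\le\exp\{\lambda'\|\mathbf y'\|^2+n^{-4}\},\qquad\lambda'=C\lambda^2\le Cl^{-14}.$$

Applying (A.7) and (A.8) to $g^2$, and using $g^4\le g^2$, gives

$$\log\mathsf Ee^{\lambda'\|\mathbf y'\|^2}\le\lambda'|\mathcal J|\mathsf Eg^2+C\lambda'^2|\mathcal J|(l\,\mathsf Eg^2+n^{-5})+n^{-4}\le C\lambda^2|\mathcal J|\mathsf Eg^2+2n^{-4}.$$

Finally, $|\mathsf E\mathbf x^\intercal\mathbf y|\le Cn\theta_0^{d/2}\le n^{-4}$. The hypothesis of Lemma 2 thus holds with $w_t=C\mathsf Eg^2$ on $\mathcal I$ and $\gamma_0=5n^{-4}$, which proves (A.6). $\square$

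From now on, $q$ is the even integer with $u\le q<u+2$. For $K\in\mathcal K$, define

$$\mathbf b=\mathsf E\varepsilon_0\boldsymbol\phi(X_0),\qquad\boldsymbol\Delta_i=\frac1N\sum_{t\in\mathcal I_i}\varepsilon_t\boldsymbol\phi(X_t)-\mathbf b,\qquad R^2=\frac{(K+u)\Lambda}n,\qquad\tau_K=\frac{\sqrt{Ku}}n+\eta.$$

**Lemma 4**. *(i) Let $\mathbf W$ be $\boldsymbol\Delta_1$, $\boldsymbol\Delta_2$, or the centred average of $g(X_t)\boldsymbol\phi(X_t)$ over an interval in $\{1,\ldots,n\}$ with at least $n/4$ points, where $\|g\|_\infty\le1$. Then*

$$\|\mathbf a^\intercal\mathbf W\|_q\le C\sqrt\eta\,\|\mathbf a\|\quad\text{for all }\mathbf a,\qquad\|\mathbf W\|_q\le CR.$$

*(ii) We have $\|\boldsymbol\Delta_1^\intercal\mathbf G^{-1}\boldsymbol\Delta_2\|_q\le C\tau_K$.*

**Proof**. Apply Lemma 3 to $\mathbf a^\intercal\boldsymbol\phi$ or $g\,\mathbf a^\intercal\boldsymbol\phi$, whose supremum norms are at most $r\sqrt K\|\mathbf a\|$. By (A.3), $ql^7\sqrt K\le\sqrt{qn}$. Together with Lemma 1, this gives

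$$\|\mathbf a^\intercal\mathbf W\|_q^2\le q\,\mathbf a^\intercal\boldsymbol\Sigma\mathbf a,\tag{A.9}$$

where $\boldsymbol\Sigma=C\mathbf A/n$ for $\mathbf W=\boldsymbol\Delta_i$, and $\boldsymbol\Sigma=C(l/n)\mathbf I$ in the remaining case.

We now use Gaussian linearisation, as in Hsu, Kakade and Zhang (2012). Let $\mathbf z$ be an independent standard normal vector, so that $\sqrt q\|\mathbf x\|\le C\|\mathbf z^\intercal\mathbf x\|_q$ for each fixed $\mathbf x$. For any fixed matrix $\mathbf T$, conditioning first on $\mathbf W$ and then on $\mathbf z$ gives

$$\|\mathbf T\mathbf W\|_q\le Cq^{-1/2}\|\mathbf z^\intercal\mathbf T\mathbf W\|_q\le C\|\boldsymbol\Sigma^{1/2}\mathbf T^\intercal\mathbf z\|_q\le C\big\{\operatorname{tr}(\mathbf T\boldsymbol\Sigma\mathbf T^\intercal)+q\|\mathbf T\boldsymbol\Sigma\mathbf T^\intercal\|\big\}^{1/2}.\tag{A.10}$$

The last step is the Gaussian concentration inequality. Taking $\mathbf T=\mathbf I$ proves (i).

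For (ii), let $\boldsymbol\Delta_2'$ be a copy of $\boldsymbol\Delta_2$ independent of the data, and put $\mathbf H=\mathbf A^{1/2}\mathbf G^{-1}\mathbf A^{1/2}$. Then $0\preceq\mathbf H\preceq B\mathbf A$. By (A.9), (A.10) and Lemma 1,

$$\|\boldsymbol\Delta_1^\intercal\mathbf G^{-1}\boldsymbol\Delta_2'\|_q\le C\sqrt{q/n}\,\|\mathbf A^{1/2}\mathbf G^{-1}\boldsymbol\Delta_2\|_q\le\frac Cn\big(\sqrt q\|\mathbf H\|_F+q\|\mathbf H\|\big)\le C\tau_K.$$

The vectors $\boldsymbol\Delta_1$ and $\boldsymbol\Delta_2$ depend on stretches of time separated by $n-2N+1-d\ge n/6$. The product of the essential suprema of $\|\boldsymbol\Delta_1\|$ and $\|\mathbf G^{-1}\boldsymbol\Delta_2\|$ is at most $Cl^4K\le n$. Applying (A.1) to the tensors $\boldsymbol\Delta_1^{\otimes q}$ and $(\mathbf G^{-1}\boldsymbol\Delta_2)^{\otimes q}$, and using $ql=o(n)$, we obtain

$$\big|\mathsf E(\boldsymbol\Delta_1^\intercal\mathbf G^{-1}\boldsymbol\Delta_2)^q-\mathsf E(\boldsymbol\Delta_1^\intercal\mathbf G^{-1}\boldsymbol\Delta_2')^q\big|\le C\theta_0^{n/12}n^q\le n^{-q}.$$

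Since $q$ is even and $1/n\le\tau_K$, (ii) follows. $\square$

# Appendix B: Proofs of the main results

**Proof of Theorem 1**. We treat in turn the bias, the stochastic error and the choice of $K$.

*Bias.* Put $\boldsymbol\beta=\mathbf G^{-1}\mathbf b$, $g_K=\boldsymbol\beta^\intercal\boldsymbol\phi$ and $\mathsf v_K=\mathbf b^\intercal\mathbf G^{-1}\mathbf b$. Then $g_K(X_0)$ is the $\mathcal L_2$ projection of $\varepsilon_0$ on the span of $\boldsymbol\phi(X_0)$, and $\mathsf v_K=\mathsf Eg_K^2$. By Taylor's theorem, this span contains an approximation of $m(X_0)-\mathsf EY_0$ with error at most $BK^{-s}$. Pythagoras' theorem and (A.2) give

$$\mathsf v-B^2K^{-2s}-Cn^{-2}\le\mathsf v_K\le\mathsf v+Cn^{-2}.\tag{B.1}$$

We also have $\|\boldsymbol\beta\|^2\le B\mathsf v_K\le C$. By A2, A3 and (A.2), each entry of $\mathbf b$ is at most $CK^{-1/2}$ in absolute value. Since $\mathbf G$ is block diagonal, the same holds for $\boldsymbol\beta$, and so $\|g_K\|_\infty\le C$.

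*Stochastic error.* Let $\bar\varepsilon$ be the mean of $\varepsilon_t$ over the whole sample. Let $\bar\varepsilon_i$ and $\bar{\boldsymbol\phi}_i$ be the means of $\varepsilon_t$ and $\boldsymbol\phi(X_t)$ over $\mathcal I_i$. Put

$$\omega=\sqrt{K\eta},\qquad\varrho(x)=\min\{\sqrt{x\eta},\sqrt{u/n}\}.$$

We claim that, with probability at least $1-e^{-u}$, for all $K\in\mathcal K$ and $i=1,2$,

$$|\bar\varepsilon|+|\bar\varepsilon_i|\le C\sqrt{u/n},\qquad|\boldsymbol\Delta_1^\intercal\mathbf G^{-1}\boldsymbol\Delta_2|\le C\tau_K,\tag{B.2}$$

$$\|\boldsymbol\Delta_i\|+\|\bar{\boldsymbol\phi}_i-\mathsf E\boldsymbol\phi\|+\|(\hat{\mathbf G}-\mathbf G)\boldsymbol\beta\|\le CR,\qquad\|\hat{\mathbf G}-\mathbf G\|\le C\omega,\tag{B.3}$$

$$|\boldsymbol\beta^\intercal\boldsymbol\Delta_i|+|\boldsymbol\beta^\intercal(\hat{\mathbf G}-\mathbf G)\boldsymbol\beta|\le C\varrho(\mathsf v_K).\tag{B.4}$$

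The corresponding bounds in $\|\cdot\|_q$ are obtained as follows.

- For (B.2), use (A.6) with $g=1$, and Lemma 4(ii).
- For the first part of (B.3), use Lemma 4(i), with $g=1$ and with $g$ proportional to $g_K$.
- For the second part, bound each of the $r^2K$ entries in the diagonal blocks by Lemma 4(i), with $g$ a basis function divided by $r\sqrt K$.
- In (B.4), the bound $C\sqrt{\mathsf v_K\eta}$ follows from Lemma 4(i) with $\mathbf a=\boldsymbol\beta$. The bound $C\sqrt{u/n}$ follows from Lemmas 1(i) and 3, applied to $g_K$ and $g_K^2$.

Each of these quantities exceeds $e^2$ times its moment bound with probability at most $e^{-2u}$. There are at most $C\sqrt n\le e^u$ of them, which proves the claim.

We work on this event. By (A.3), $\omega$ and $R$ tend to zero, so $\hat{\mathbf G}$ is invertible and $\|\hat{\mathbf G}^{-1}-\mathbf G^{-1}\|\le C\omega$. With $\mathbf e_i=\hat{\mathbf b}_i-\hat{\mathbf G}\boldsymbol\beta$, direct expansion gives

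$$\hat{\mathsf v}_K-\mathsf v_K=\sum_{i=1}^2\boldsymbol\beta^\intercal(\hat{\mathbf b}_i-\mathbf b)-\boldsymbol\beta^\intercal(\hat{\mathbf G}-\mathbf G)\boldsymbol\beta+\mathbf e_1^\intercal\hat{\mathbf G}^{-1}\mathbf e_2.\tag{B.5}$$

Choose $\mathbf c$ with $\mathbf c^\intercal\boldsymbol\phi\equiv1$. Then $\mathsf E\boldsymbol\phi=\mathbf G\mathbf c$ and $\boldsymbol\beta^\intercal\mathsf E\boldsymbol\phi=\mathbf b^\intercal\mathbf c=0$. Since $\hat{\mathbf b}_i=\mathbf b+\boldsymbol\Delta_i-\bar\varepsilon\bar{\boldsymbol\phi}_i$, the first two terms of (B.5) are bounded by

$$C\varrho(\mathsf v_K)+CR\sqrt{\mathsf v_Ku/n}\le C\varrho(\mathsf v_K).$$

For the last term, write

$$\mathbf e_i=(\boldsymbol\Delta_i-\bar\varepsilon\,\mathsf E\boldsymbol\phi)+\mathbf e_i',\qquad\mathbf e_i'=-\bar\varepsilon(\bar{\boldsymbol\phi}_i-\mathsf E\boldsymbol\phi)-(\hat{\mathbf G}-\mathbf G)\boldsymbol\beta.$$

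Both $\|\mathbf e_i\|$ and $\|\mathbf e_i'\|$ are at most $CR$, and in addition $\|\mathbf e_i'\|\le C\omega(R+\sqrt{\mathsf v_K})$. Using $\mathbf c^\intercal\boldsymbol\Delta_i=\bar\varepsilon_i$ and $\mathbf c^\intercal\mathsf E\boldsymbol\phi=1$, we get

$$|\mathbf e_1^\intercal\hat{\mathbf G}^{-1}\mathbf e_2|\le\big|\boldsymbol\Delta_1^\intercal\mathbf G^{-1}\boldsymbol\Delta_2-\bar\varepsilon(\bar\varepsilon_1+\bar\varepsilon_2)+\bar\varepsilon^2\big|+C\omega R^2+C\omega R\sqrt{\mathsf v_K}.$$

The first term is at most $C\tau_K$ by (B.2). By (A.3),

$$\omega R^2=\frac{\sqrt{Ku}}n\Big(\frac{K^2\Lambda^3}n\Big)^{1/2}+\omega\eta\le\tau_K,\qquad\omega R=\sqrt{\frac un}\Big(\frac{K(K+u)\Lambda^2}n\Big)^{1/2}\le\sqrt{\frac un}.$$

Therefore $|\hat{\mathsf v}_K-\mathsf v_K|\le C\{\varrho(\mathsf v_K)+\tau_K\}$. By (B.1), $\varrho(\mathsf v_K)\le\varrho(\mathsf v)+C\eta$. Hence there is $C_1\ge1$ such that, for all $K\in\mathcal K$,

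$$\mathsf v-C_1\{\varrho(\mathsf v)+\tau_K+K^{-2s}\}\le\hat{\mathsf v}_K\le\mathsf v+C_1\{\varrho(\mathsf v)+\tau_K\}.\tag{B.6}$$

*Choice of $K$.* Set $c_0=3C_1$ and $\psi=\psi_n(u)$. For $c_*\ge c_0$, the penalty in (2.3) absorbs the term $C_1\sqrt{Ku}/n$, so

$$\hat{\mathsf v}\le\mathsf v+C_1\{\varrho(\mathsf v)+\eta\}.\tag{B.7}$$

Let $K^*$ be the largest power of two not exceeding $\psi^{-1/(2s)}$. The two terms of $\psi$ give $K^*\le(n^2/u)^{1/(4s+1)}$ and $K^*\le(n/u)^{1/(2s)}$, so $K^*\in\mathcal K$. They also give $\tau_{K^*}\le\psi$, and $(K^*)^{-2s}\le4^r\psi$ by the choice of $K^*$. By (B.6), for a constant $C_2$ that may depend on $c_*$,

$$\hat{\mathsf v}\ge\mathsf v-C_1\varrho(\mathsf v)-C_2\psi.\tag{B.8}$$

Since $\psi\le\sqrt{u/n}$ for large $n$, (B.7) and (B.8) prove (i).

If $\mathsf v<\eta$, then (B.7) gives $\hat{\mathsf v}<3C_1\eta\le c_*\eta$. If $\mathsf v\ge C_0\psi$ with $C_0$ large enough, then (B.8) gives

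$$\hat{\mathsf v}\ge\mathsf v/2-(C_1^2/2+C_2)\psi\ge c_*\eta.$$

Union bounds over all $j$, or over $j\in\mathcal S$, prove (ii) and (iii). $\square$

**Proof of Theorem 2**. Write $p=p_n$ and $u=\log p$. Constants may now depend on all the fixed parameters of the theorem. Suppose that $\mathsf P_0,\ldots,\mathsf P_p$ are laws of the data with $\mathsf E_0(d\mathsf P_j/d\mathsf P_0)^2\le\chi$ for every $j$. For $0<\gamma\le1$, the events $E_j=\{j\in\tilde{\mathcal S},\ |\tilde{\mathcal S}|\le p^{1-\gamma}\}$ satisfy $\sum_j\mathsf P_0(E_j)\le p^{1-\gamma}$. By the Cauchy–Schwarz inequality,

$$\min_j\mathsf P_j(E_j)\le(\chi p^{-\gamma})^{1/2}\le p^{-\gamma/4}\qquad\text{whenever }\log\chi\le\gamma u/2.\tag{B.9}$$

Let $U$ have a smooth symmetric density supported on $[-1/2,1/2]$, and put $\varsigma=\mathsf EU^2$. Fix a non-zero smooth function $\kappa$ supported in $(0,1)$, with $\int\kappa=0$, whose derivatives of orders $0,\ldots,\lceil s\rceil$ are bounded by $1/2$. Put $\kappa_2=\int\kappa^2$, and let $0<a\le\varsigma$ be a small constant. For (i), it suffices to give one construction for each term of $\psi_n(u)$ and to use the one with the larger signal.

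*The first term.* We use the classical mixture over random signs (see Ingster and Suslina, 2003). Under $\mathsf P_0$ the observations are independent, $Y_t$ is distributed as $U$, and the covariates are independent uniform variables, independent of $Y_t$. For $K=\lceil(n^2/u)^{1/(4s+1)}\rceil$ and $\mathbf z\in\{-1,1\}^K$, set

$$m_{\mathbf z}(x)=aK^{-s}\sum_{k=1}^Kz_k\kappa(Kx-k+1).$$

Let $\mathsf P_{j,\mathbf z}$ have density $\prod_t\{1+Y_tm_{\mathbf z}(X_{tj})/\varsigma\}$ with respect to $\mathsf P_0$. The covariates remain uniform, $m_j=m_{\mathbf z}$, and $m_k=0$ for $k\ne j$. Conditions A1–A4 hold, and

$$\mathsf v:=\mathsf v(j)=a^2\kappa_2K^{-2s}\ge ca^2(\sqrt u/n)^{4s/(4s+1)}.$$

If $\mathsf P_j$ is the uniform mixture over $\mathbf z$, then

$$\mathsf E_0\Big(\frac{d\mathsf P_j}{d\mathsf P_0}\Big)^2=\mathsf E_{\mathbf z,\mathbf z'}\Big(1+\frac{\mathsf v\,\mathbf z^\intercal\mathbf z'}{K\varsigma}\Big)^n\le\exp\Big\{\frac{n^2\mathsf v^2}{2K\varsigma^2}\Big\}\le e^{Ca^4u}.$$

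For small $a$, (B.9) gives (3.5) for some $\mathsf P_j$, and hence for some $\mathsf P_{j,\mathbf z}$.

*The second term.* Put

$$h=\eta^{1/(2s+1)},\qquad\sigma=\{\log(e/h)\}^{\nu/2},\qquad L=\Big\lfloor\frac{\log(2h)}{\log\theta_0}\Big\rfloor,\qquad m(x)=ah^s\kappa(x/h).$$

Since $\delta_0<1$, both $\log(1/h)$ and $L$ are of order $l$. Choose $\pi$ so that $1-(1-\pi)^L=h$. Then $\pi\le2h/L$.

Take three mutually independent sequences, each consisting of independent and identically distributed terms. The variables $H_t$ are Bernoulli with mean $\pi$. The vectors $\mathbf V_t'$ consist of a copy of $U$ and $p$ uniform variables on $(h,1]$, all independent. Under $\mathsf P_0$, the vectors $\mathbf V_t$ consist of a copy of $\sigma U$ and $p$ uniform variables on $[0,h]$, all independent. Under $\mathsf P_j$, the law of $\mathbf V_t$ is multiplied by the density $1+ym(x_j)/(\sigma^2\varsigma)$.

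If $H_i=1$ for some $i\in(t-L,t]$, set $(Y_t,X_{t1},\ldots,X_{tp})=\mathbf V_i$ for the latest such $i$. Otherwise set it equal to $\mathbf V_t'$.

This process is stationary, and the first alternative has probability $h$, so every covariate is uniform on $[0,1]$. Under $\mathsf P_j$ we have $m_j=m$, $m_k=0$ for $k\ne j$, and

$$\mathsf v:=\mathsf v(j)=a^2\kappa_2h^{2s+1}=a^2\kappa_2\eta.$$

Thus A2 and A3 hold.

To check A1, note that $\alpha(k)=0$ for $k\ge L$. Replacing $H_i$ by zero for all $i\le0$ makes the process on $t\ge1$ independent of the original past. It changes that process only on an event of probability at most $h$. Hence $\alpha(k)\le2h\le\theta_0^L\le\theta_0^k$ for $1\le k<L$, and this holds for the whole vector process.

To check A4, note that $\mathsf Ee^{|Y_t|}\le e^{1/2}+h(e/h)^{1/2}\le2$ for large $n$, and

$$\mathsf E[Y_t^2I(X_{tk}\in J)]\le\tfrac14|J|+\tfrac14\sigma^2\min\{|J|,h\}.$$

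Let $F(x)=x\log^\nu(e/x)$. If $|J|\le h$, then $\sigma^2|J|\le F(|J|)$. If $|J|>h$, then $F(|J|)\ge\min\{F(h),F(1)\}=\sigma^2h$, because $F$ is unimodal on $(0,1]$ and $h$ is small. This proves (3.1).

The data are a function of the independent triples $(H_i,H_i\mathbf V_i,\mathbf V_i')$, $2-L\le i\le n$. The second moment of the likelihood ratio of one triple is $1+\pi\mathsf v/(h\sigma^2\varsigma)$. Passing to a function of the triples cannot increase the second moment of the likelihood ratio, so we may take

$$\log\chi=\frac{2n\pi\mathsf v}{h\sigma^2\varsigma}\le\frac{4n\mathsf v}{L\sigma^2\varsigma}\le Ca^2u.\tag{B.10}$$

For small $a$, (B.9) applies, and the proof of (i) is complete.

*Part (ii).* Take independent observations with $Y_t$ distributed as $U$. Given $Y_t=y$, let the covariates be independent with densities $1+a_ky\kappa(x)$ on $[0,1]$. They are marginally uniform, A1–A4 hold for $0\le a_k\le1$, and $\mathsf v(k)=a_k^2\varsigma^2\kappa_2$.

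Under $\mathsf P_0$ let every $a_k$ equal $1/2$. Under $\mathsf P_j$ increase $a_j$ by $\sqrt{u/(2n)}$. Then $\mathsf E_0(d\mathsf P_j/d\mathsf P_0)^2\le\{1+u/(2n)\}^n\le e^{u/2}$, and the two possible values of $\mathsf v(k)$ differ by at least $3c\sqrt{u/n}$ for some $c>0$.

Let $\tilde{\mathcal S}$ contain the indices whose estimates exceed the midpoint of these two values. Under $\mathsf P_j$, the event in (3.6) implies $\tilde{\mathcal S}=\{j\}$. Now apply (B.9) with $\gamma=1$. $\square$

**Proof of Corollary 1**. Under independence, $\boldsymbol\Gamma_k=0$ for $k\ne0$, so Lemma 1 gives $\|\mathbf A\|\le Cl^\nu$. The sum in (A.8) is at most $\mathsf Eg^2$, so the factor $l$ disappears from the first term of (A.5) and from $\boldsymbol\Sigma$ in (A.9). Lemma 4 and the proof of Theorem 1 then hold with $\Lambda=l^\nu$.

For the lower bound, take $L=1$ in the second construction. The observations are then independent, and (B.10) holds with $\eta=ul^\nu/n$. The other two constructions already have independent observations. $\square$

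**Proof of Corollary 2**. By (A.1),

$$\mathsf v(j)=\mathsf{cov}\big(Y_t,m_j(Z_{t-d(j),j})\big)\le C\theta_0^{d(j)/2}.$$

On the event (3.3), every selected index has $\mathsf v(j)\ge\eta\ge1/n$. Taking logarithms gives the result. $\square$

# References

[1] Butucea, C., Stepanova, N., 2017. Adaptive variable selection in nonparametric sparse additive models. *Electronic Journal of Statistics* 11, 2321–2357.

[2] Chen, J., Li, D., Linton, O., Lu, Z., 2018. Semiparametric ultra-high dimensional model averaging of nonlinear dynamic time series. *Journal of the American Statistical Association* 113, 919–932.

[3] Dehling, H., Philipp, W., 1982. Almost sure invariance principles for weakly dependent vector-valued random variables. *Annals of Probability* 10, 689–701.

[4] Duchemin, Q., De Castro, Y., Lacour, C., 2023. Concentration inequality for U-statistics of order two for uniformly ergodic Markov chains. *Bernoulli* 29, 929–956.

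[5] Fan, J., Feng, Y., Song, R., 2011. Nonparametric independence screening in sparse ultra-high-dimensional additive models. *Journal of the American Statistical Association* 106, 544–557.

[6] Fan, J., Lv, J., 2008. Sure independence screening for ultrahigh dimensional feature space. *Journal of the Royal Statistical Society Series B* 70, 849–911.

[7] Giné, E., Latała, R., Zinn, J., 2000. Exponential and moment inequalities for U-statistics. In *High Dimensional Probability II*, 13–38. Birkhäuser.

[8] Hsu, D., Kakade, S. M., Zhang, T., 2012. A tail inequality for quadratic forms of subgaussian random vectors. *Electronic Communications in Probability* 17, no. 52.

[9] Ingster, Y. I., Lepski, O., 2003. Multichannel nonparametric signal detection. *Mathematical Methods of Statistics* 12, 247–275.

[10] Ingster, Y. I., Suslina, I. A., 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer.

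[11] Kotekal, S., Gao, C., 2023. Minimax signal detection in sparse additive models. arXiv:2304.09398.

[12] Laurent, B., Massart, P., 2000. Adaptive estimation of a quadratic functional by model selection. *Annals of Statistics* 28, 1302–1338.

[13] Merlevède, F., Peligrad, M., Rio, E., 2009. Bernstein inequality and moderate deviations under strong mixing conditions. In *High Dimensional Probability V*, 273–292. Institute of Mathematical Statistics.

[14] Newey, W. K., Robins, J. M., 2018. Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

[15] Shen, Y., Han, F., Witten, D., 2019. Tail behavior of dependent V-statistics and its applications. arXiv:1902.02761.

[16] Wahl, M., 2014. Variable selection in high-dimensional additive models based on norms of projections. arXiv:1406.0052.

[17] Yousuf, K., 2018. Variable screening for high dimensional time series. *Electronic Journal of Statistics* 12, 667–702.

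[18] Yousuf, K., Feng, Y., 2018. Partial distance correlation screening for high dimensional time series. arXiv:1802.09116.
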